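\documentclass[a4paper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage[margin=2.8cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{exm}[thm]{Example}

\newcommand{\R}{\mathbb{R}}
\renewcommand{\O}{\mathcal{O}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Uad}{U^{ad}}
\newcommand{\Oext}{\Omega^{ext}}
\newcommand{\Ob}{\overline{\Omega}_b}
\newcommand{\Oc}{\overline{\Omega}}
\newcommand{\RO}{\partial\Omega}
\DeclareMathOperator{\Div}{div}

\begin{document}

\title{\sc A Short Existence Proof for Optimal Shapes under Thermomechanical Loading}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

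\begin{abstract}
We give a short proof of the theorem of Bittner and Gottschalk \cite{BG} on the existence of optimal shapes in linear thermoelasticity. The objective functionals are volume and surface integrals of arbitrary continuous functions of the temperature and the displacement, with derivatives up to order two and three, respectively. Transported to the baseline design, the coupled system is one invertible linear operator that depends norm continuously on the deformation map. The objective is therefore a continuous function on a compact set. The only input from elliptic theory is classical solvability on a single domain, and no Schauder constant has to be controlled as the shape varies. The original proof tacitly uses that the boundary loads depend continuously on the shape. We show that the theorem is false without a condition of this kind, and we prove it under a condition that is necessary and sufficient. Shapes of optimal reliability under low cycle fatigue are obtained as an application.
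\end{abstract}

\noindent\textbf{Key Words:} Shape optimization, thermoelasticity, method of mappings, optimal reliability

\noindent\textbf{MSC (2020):} 49Q10, 35J57, 74F05

\section{Introduction}

Fatigue cracks start at the surface of a component, at a rate governed by the local stress and temperature. Minimizing the probability of failure thus leads to shape functionals that evaluate derivatives of the state on the boundary, where $H^1$ solutions do not provide them. Gottschalk and Schmitz \cite{GS} proved the existence of optimal shapes for such functionals in linear elasticity. Bittner and Gottschalk \cite[Theorem 7.5]{BG} extended this to thermoelasticity with convective heat transfer and to uniformly bounded $C^{4,\alpha}$ deformations of a baseline design. Their theorem is the subject of this note.

The proof in \cite{BG} rests on Schauder estimates that hold with one constant for all admissible shapes. To obtain them, the authors construct uniform boundary charts and follow the constants through the boundary estimates for the Robin and elasticity problems. The lower order terms are removed by the maximum principle, a uniform cone property and Korn's inequality. The solutions are then extended to a common domain, again with uniform bounds, and a limit is extracted and identified. The survey \cite{Survey} and the multi criteria study \cite{GR} also argue by compactness of the states in H\"older spaces.

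We replace these steps by the continuity of operator inversion. Under a deformation $\Phi$ the gradient becomes $\nabla_\Phi=(D\Phi)^{-\top}\nabla$. As an operator between H\"older spaces on the baseline design, $\nabla_\Phi$ depends continuously on $\Phi$. The transported state equation $L_\Phi w=y_\Phi$ is built from $\nabla_\Phi$ by sums and products, so $L_\Phi$ is continuous in $\Phi$ as well. Each $L_\Phi$ is invertible, because the boundary value problem is uniquely solvable on each single shape. Hence the state $L_\Phi^{-1}y_\Phi$ and the cost are continuous in $\Phi$, and the cost attains its minimum. Solvability on a single shape does come from classical Schauder theory. But we use it only as a qualitative statement, of the kind that is already needed to define the cost.

The tools are not new. Transport to a reference domain is the method of mappings of Murat and Simon \cite{MS}, see also \cite{SZ}. Conjugating differential operators with a diffeomorphism and treating the result as a function of that diffeomorphism is the approach of Henry \cite{Henry}. For reliability functionals, the closest work is Bittner's thesis \cite{Bittner} on material derivatives in elasticity. There the dependence on a flow parameter is first studied in $H^1$ and then lifted to H\"older spaces by Schauder estimates and compact embeddings. Our point is that, if the strong form is transported, the existence theorem needs no preliminary uniform bound on the states.

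One hypothesis requires comment. In \cite{BG} the surface force and the heat transfer coefficient may depend on the shape, and only uniform bounds on them are stated. When the limit state is identified in the proof of \cite[Lemma 7.3]{BG}, it is also used that these data converge when the shapes do. We make this continuity explicit. Without any such assumption the theorem is false (Example \ref{exm:counter}). To lose no case of the original statement, we also determine exactly the loads for which its conclusion holds (Theorem \ref{thm:sharp}).

Here is the plan. Section \ref{sec:model} recalls the state equation and the objective functionals, and Section \ref{sec:shapes} the admissible shapes and loads. In Section \ref{sec:state} we show that the state depends continuously on the deformation. The existence theorem and its application to reliability follow in Section \ref{sec:exist}. Section \ref{sec:loads}, which is not needed for that proof, treats discontinuous loads. Section \ref{sec:summary} concludes, and the appendix supplies the classical solvability results.

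\section{The Thermomechanical Equation and Its Objective Functionals}\label{sec:model}

A component occupies a bounded domain $\Omega\subset\R^3$ with outward unit normal $\nu$. Its boundary consists of a clamped part $\RO_D$ and a loaded part $\RO_N$. The \emph{state} of $\Omega$ is the pair of temperature $T$ and displacement $u$ that solves
\begin{equation}\label{eq:state}
\begin{aligned}
\Delta T&=0 &&\text{in }\Omega,\\
k\,\nu\cdot\nabla T+\eta T&=\eta T_e &&\text{on }\RO,\\
\Div\sigma(u)-\kappa\nabla T&=-f &&\text{in }\Omega,\\
\sigma(u)\nu-\kappa T\nu&=g-\kappa T_0\nu &&\text{on }\RO_N,\\
u&=0&&\text{on }\RO_D.
\end{aligned}
\end{equation}
Here $\sigma(u)=\lambda(\Div u)I+\mu(\nabla u+\nabla u^\top)$ and $\kappa=\rho(3\lambda+2\mu)$. The conductivity $k>0$, the Lam\'e coefficients $\lambda,\mu>0$, the expansion coefficient $\rho$ and the reference temperature $T_0$ are constants. The ambient temperature $T_e$, the heat transfer coefficient $\eta$ and the force densities $f,g$ are specified in Definition \ref{def:loads}.

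\begin{defn}[Local Cost Functional]\label{def:cost}
Let $Z(x)\in\R^{136}$ be the list $(x,T,\nabla T,\nabla^2T,u,\nabla u,\nabla^2u,\nabla^3u)$ for the state of $\Omega$, evaluated at $x$. A \emph{local cost functional} has the form
\[
\J(\Omega)=\int_\Omega\F_{vol}(Z)\,dx+\int_{\RO}\F_{sur}(Z)\,dA
\]
with continuous functions $\F_{vol},\F_{sur}:\R^{136}\to\R$.
\end{defn}

In a \emph{local Weibull model} \cite[Section 2]{BG} with parameter $m>0$, cracks form according to a Poisson point process. Its intensity at time $t$ is $mt^{m-1}N_{vol}(Z)^{-m}$ per unit volume and $mt^{m-1}N_{sur}(Z)^{-m}$ per unit area. The probability of a crack up to time $t>0$ and the hazard rate are then
\begin{equation}\label{eq:weibull}
F_\Omega(t)=1-e^{-t^m\J(\Omega)},\qquad h_\Omega(t)=mt^{m-1}\J(\Omega),
\end{equation}
where $\J$ has the integrands $N_{vol}^{-m}$ and $N_{sur}^{-m}$.

\begin{exm}[Low Cycle Fatigue]\label{exm:lcf}
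In the model of \cite[Section 2.3]{BG} one has $1/N_{vol}=0$ and $1/N_{sur}=2re^{Q(T-T_0)}$. The number $r\ge0$ is found, together with an auxiliary stress $s\ge 0$, from
\[
\frac{\sigma_a^2}{E}=\frac{s^2}{E}+s\Big(\frac{s}{K'}\Big)^{1/n'},\qquad
\frac sE+\Big(\frac{s}{K'}\Big)^{1/n'}=\frac{\sigma_f'}{E}\,r^{-b}+\varepsilon_f'\,r^{-c}.
\]
Here $\sigma_a$ is half the von Mises stress, a continuous function of $\nabla u$. The other new symbols are material constants, with $E,K',n',\sigma_f',\varepsilon_f'>0$ and $b,c<0$. Each side of each equation is an increasing homeomorphism of $[0,\infty)$ in its variable. Hence $r$ is continuous in $\sigma_a$, and $\J$ is a local cost functional.
\end{exm}

\section{Admissible Domains and Load Models}\label{sec:shapes}

We use the H\"older spaces of \cite{GT} and do not distinguish scalar from vector valued functions in the notation. The norm of $C^{q,\gamma}(\Oc)$ is the $C^q$ norm plus the $\gamma$-H\"older seminorms of the derivatives of order $q$. A function on the boundary, or on a union of boundary components, is normed by the infimum of the norms of its extensions to $\Oc$. On a fixed domain this is equivalent to the norm defined by charts \cite[Section 6.2]{GT}.

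Two elementary facts will be used on a \emph{fixed} regular bounded domain and on its boundary. Here $0<\gamma<1$.
\begin{itemize}
\item[(H1)] Multiplication is bounded on $C^{q,\gamma}$, and $C^{q+1}$ embeds continuously into $C^{q,\gamma}$.
\item[(H2)] For $0\le\gamma'<\gamma$ the embedding $C^{q,\gamma}\subset C^{q,\gamma'}$ is compact, where $C^{q,0}=C^q$ (Arzel\`a--Ascoli). In particular, a bounded sequence in $C^{q,\gamma}$ that converges pointwise converges in $C^{q,\gamma'}$.
\end{itemize}

Fix $\alpha,\phi\in(0,1)$. Let $\Omega_0\subset\R^3$ be a bounded connected $C^{4,\alpha}$ domain, and let $B$ and $\Oext$ be open balls with $\overline B\subset\Omega_0$ and $\Oc_0\subset\Oext$. The \emph{baseline design} is $\Omega_b=\Omega_0\setminus\overline B$. Its boundary $\Gamma$ is the disjoint union of $\Gamma_D=\partial B$ and $\Gamma_N=\RO_0$, and its outward unit normal is $\nu_b$.

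\begin{defn}[Admissible Shapes]
Let $\Uad$ be the set of $C^{4,\alpha}$ diffeomorphisms $\Phi$ of $\overline{\Oext}$ with $\|\Phi\|_{C^{4,\alpha}}\le K$ and $\|\Phi^{-1}\|_{C^{4,\alpha}}\le K$, where $K$ is fixed so that $\Uad\neq\emptyset$. We give $\Uad$ the $C^4$ metric. The set of admissible shapes is $\O=\{\Phi(\Omega_b):\Phi\in\Uad\}$. For $\Omega=\Phi(\Omega_b)$ we put $\RO_D=\Phi(\Gamma_D)$ and $\RO_N=\Phi(\Gamma_N)$.
\end{defn}

By (H2), convergence in $\Uad$ is the same as the $C^{4,\alpha'}$ convergence, $\alpha'<\alpha$, used in \cite{BG}. As in that paper, it is understood that $\Omega$ determines its clamped part. This is automatic if $\RO_0$ is connected. Sections \ref{sec:state} and \ref{sec:exist} do not depend on this convention, since all objects there are indexed by $\Phi$.

\begin{lem}[Compactness and Composition]\label{lem:U}
\leavevmode
\begin{itemize}
\item[(i)] $\Uad$ is compact.
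\item[(ii)] There is a constant $C$ such that $\|h\circ\Phi\|_{C^{q,\phi}(\Ob)}\le C\|h\|_{C^{q,\phi}(\Oc)}$ for all $\Phi\in\Uad$, $\Omega=\Phi(\Omega_b)$, $q\le2$ and $h\in C^{q,\phi}(\Oc)$. The same holds with $\Gamma$ and $\RO$ in place of $\Ob$ and $\Oc$.
\end{itemize}
\end{lem}

\begin{proof}
(i) By (H2), every sequence in $\Uad$ has a subsequence with $\Phi_n\to\Phi$ and $\Phi_n^{-1}\to\Psi$ in $C^4$. The bound $K$ passes to the limits, since H\"older quotients converge pointwise. Uniform convergence gives $\Phi\circ\Psi=\Psi\circ\Phi=\mathrm{id}$, so $\Phi\in\Uad$.

(ii) For $q=0$, note that the maps $\Phi$ have a common Lipschitz constant on the ball $\Oext$. The cases $q=1,2$ follow inductively from $\nabla(h\circ\Phi)=(D\Phi)^\top\big((\nabla h)\circ\Phi\big)$ and (H1) on $\Omega_b$. For boundary functions, take the infimum over all extensions.
\end{proof}

\begin{defn}[Load Models]\label{def:loads}
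Fix $T_e,f\in C^{1,\phi}(\overline{\Oext})$.
\begin{itemize}
\item[(i)] An \emph{admissible load model} assigns to each $\Omega\in\O$ a strictly positive function $\eta(\Omega)\in C^{1,\phi}(\RO)$ and a vector field $g(\Omega)\in C^{2,\phi}(\RO)$, with norms bounded independently of $\Omega$. For $\Omega=\Phi(\Omega_b)$ we write $\eta_\Phi=\eta(\Omega)\circ\Phi$ on $\Gamma$ and $g_\Phi=g(\Omega)\circ\Phi$ on $\Gamma_N$.
\item[(ii)] An admissible load model is \emph{continuous} if $\Phi_n\to\Phi$ in $\Uad$ implies $\eta_{\Phi_n}\to\eta_\Phi$ and $g_{\Phi_n}\to g_\Phi$ pointwise.
\end{itemize}
\end{defn}

Part (i) corresponds to \cite[Definitions 6.4 and 6.8]{BG}. No uniform positive lower bound on $\eta$ is assumed. If $\eta(\Omega)$ and $g(\Omega)$ are restrictions of fixed functions on $\overline{\Oext}$, as in \cite[Example 6.5]{BG}, then (ii) holds automatically.

\section{The State Equation on the Baseline Design}\label{sec:state}

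Fix any $\beta\in(0,\phi)$. For $\Phi\in\Uad$ with Jacobian matrix $D\Phi$, put
\[
M_\Phi=(D\Phi)^{-\top},\qquad \nabla_\Phi=M_\Phi\nabla,\qquad \nu_\Phi=\frac{M_\Phi\nu_b}{|M_\Phi\nu_b|}.
\]
For a scalar $C^1$ function $h$ on the closure of $\Omega=\Phi(\Omega_b)$, the chain rule gives
\begin{equation}\label{eq:chain}
(\nabla h)\circ\Phi=\nabla_\Phi(h\circ\Phi).
\end{equation}
Applied to a local defining function of $\Omega$, this also shows $\nu\circ\Phi=\nu_\Phi$. We write $\Delta_\Phi$, $\Div_\Phi$, $\sigma_\Phi$ and $\nabla_\Phi^j$ for the expressions in which every partial derivative is replaced by the corresponding component of $\nabla_\Phi$. By iteration, each of them satisfies the analogue of \eqref{eq:chain}.

\begin{lem}[Continuity of the Transported Gradient]\label{lem:grad}
The normal $\nu_\Phi\in C^{2,\beta}(\Gamma)$ and the operators $\nabla_\Phi:C^{q+1,\beta}(\Ob)\to C^{q,\beta}(\Ob)$, $q=0,1,2$, depend norm continuously on $\Phi\in\Uad$.
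\end{lem}

\begin{proof}
Let $\Phi_n\to\Phi$ in $C^4$. Inverting a matrix and normalizing a nonzero vector are smooth operations, and $\nu_b$ is of class $C^3$. So $M_{\Phi_n}\to M_\Phi$ and $\nu_{\Phi_n}\to\nu_\Phi$ in $C^3$, hence in $C^{2,\beta}$. By (H1),
\[
\|(\nabla_{\Phi_n}-\nabla_\Phi)h\|_{C^{q,\beta}}\le C\,\|M_{\Phi_n}-M_\Phi\|_{C^{2,\beta}}\,\|h\|_{C^{q+1,\beta}}.\qedhere
\]
\end{proof}

We introduce two Banach spaces that do not depend on the shape,
\begin{align*}
X&=C^{2,\beta}(\Ob)\times\{v\in C^{3,\beta}(\Ob;\R^3):v=0\text{ on }\Gamma_D\},\\
Y&=C^{0,\beta}(\Ob)\times C^{1,\beta}(\Gamma)\times C^{1,\beta}(\Ob;\R^3)\times C^{2,\beta}(\Gamma_N;\R^3).
\end{align*}
By \eqref{eq:chain}, a pair $(T,u)\in C^{2,\beta}(\Oc)\times C^{3,\beta}(\Oc)$ solves \eqref{eq:state} if and only if $w=(\theta,v)=(T\circ\Phi,u\circ\Phi)$ lies in $X$ and solves $L_\Phi w=y_\Phi$. The bounded operator $L_\Phi:X\to Y$ and the vector $y_\Phi\in Y$ are given by
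\begin{equation}\label{eq:L}
L_\Phi(\theta,v)=\begin{pmatrix}
\Delta_\Phi\theta\\
k\,\nu_\Phi\cdot\nabla_\Phi\theta+\eta_\Phi\theta\\
\Div_\Phi\sigma_\Phi(v)-\kappa\nabla_\Phi\theta\\
\sigma_\Phi(v)\nu_\Phi-\kappa\theta\nu_\Phi
\end{pmatrix},\qquad
y_\Phi=\begin{pmatrix}
0\\ \eta_\Phi\,(T_e\circ\Phi)\\ -f\circ\Phi\\ g_\Phi-\kappa T_0\nu_\Phi
\end{pmatrix},
\end{equation}
with the second row restricted to $\Gamma$ and the fourth to $\Gamma_N$.

\begin{prop}[Continuity of the State]\label{prop:state}
Let an admissible load model be given.
\begin{itemize}
\item[(i)] Every $L_\Phi$ has a bounded inverse. Thus $\Phi(\Omega_b)$ has a unique state, whose pull-back is $w_\Phi=(\theta_\Phi,v_\Phi)=L_\Phi^{-1}y_\Phi$.
\item[(ii)] If the load model is continuous, then so is the map $\Uad\to X$, $\Phi\mapsto w_\Phi$.
\end{itemize}
\end{prop}

\begin{proof}
(i) Composition with $\Phi$ identifies the spaces in $X$ and $Y$ with the corresponding spaces on $\Omega=\Phi(\Omega_b)$, and $L_\Phi$ with the left hand side of \eqref{eq:state}. This system is triangular. For any right hand side, the first two rows determine a unique $T\in C^{2,\beta}(\Oc)$ by the classical solvability of the Robin problem (Theorem \ref{thm:robin}). Since $\nabla T\in C^{1,\beta}$ and $T\nu\in C^{2,\beta}$, the remaining rows determine a unique $u\in C^{3,\beta}(\Oc)$ by that of the elasticity problem (Theorem \ref{thm:lame}). So $L_\Phi$ is bijective, and its inverse is bounded by the open mapping theorem.

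(ii) Let $\Phi_n\to\Phi$. By Lemma \ref{lem:U}(ii), the functions $\eta_{\Phi_n}$, $T_e\circ\Phi_n$ and $f\circ\Phi_n$ are bounded in $C^{1,\phi}$, and $g_{\Phi_n}$ is bounded in $C^{2,\phi}$. They converge pointwise to their counterparts for $\Phi$. By (H2) they converge in $C^{1,\beta}$ and $C^{2,\beta}$, respectively. The entries in \eqref{eq:L} are formed from these functions and from the objects of Lemma \ref{lem:grad} by sums, products, compositions of operators and restriction to the boundary. Hence $y_{\Phi_n}\to y_\Phi$ in $Y$ and $L_{\Phi_n}\to L_\Phi$ in operator norm.

For large $n$ we have $\|L_\Phi^{-1}\|\,\|L_{\Phi_n}-L_\Phi\|\le\frac12$, so the Neumann series gives $\|L_{\Phi_n}^{-1}\|\le2\|L_\Phi^{-1}\|$. Therefore
\[
\|w_{\Phi_n}-w_\Phi\|_X\le2\|L_\Phi^{-1}\|\,\|y_{\Phi_n}-L_{\Phi_n}w_\Phi\|_Y\longrightarrow 2\|L_\Phi^{-1}\|\,\|y_\Phi-L_\Phi w_\Phi\|_Y=0.\qedhere
\]
\end{proof}

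\section{Existence of Optimal Shapes}\label{sec:exist}

For $\Phi\in\Uad$ and $w=(\theta,v)\in X$ let $Z_{\Phi,w}=(\Phi,\theta,\nabla_\Phi\theta,\nabla_\Phi^2\theta,v,\nabla_\Phi v,\nabla_\Phi^2v,\nabla_\Phi^3v)$ and
\[
j(\Phi,w)=\int_{\Omega_b}\F_{vol}(Z_{\Phi,w})\,|\det D\Phi|\,dx+\int_\Gamma\F_{sur}(Z_{\Phi,w})\,|\det D\Phi|\,|M_\Phi\nu_b|\,dA.
\]

\begin{lem}[Continuity of the Transported Cost]\label{lem:cost}
We have $\J(\Phi(\Omega_b))=j(\Phi,w_\Phi)$, and $j$ is continuous on $\Uad\times X$.
\end{lem}

\begin{proof}
The identity follows from \eqref{eq:chain} and the change of variables formulas for volume and surface integrals. If $(\Phi_n,w_n)\to(\Phi,w)$, then $Z_{\Phi_n,w_n}\to Z_{\Phi,w}$ uniformly on $\Ob$ by Lemma \ref{lem:grad}. The Jacobian factors converge uniformly too. As $\F_{vol}$ and $\F_{sur}$ are uniformly continuous on bounded sets, both integrands converge uniformly.
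\end{proof}

\begin{thm}[Solution to the Shape Optimization Problem]\label{thm:main}
For every continuous load model and every local cost functional $\J$ there is a shape $\Omega^*\in\O$ with $\J(\Omega^*)\le\J(\Omega)$ for all $\Omega\in\O$.
\end{thm}

\begin{proof}
By Proposition \ref{prop:state} and Lemma \ref{lem:cost}, the function $\Phi\mapsto\J(\Phi(\Omega_b))=j(\Phi,w_\Phi)$ is continuous. It attains its minimum on the compact set $\Uad$.
\end{proof}

\begin{cor}[Solution to the Optimal Reliability Problem]
Consider a continuous load model and a local Weibull model with continuous $N_{vol}^{-m}$ and $N_{sur}^{-m}$, such as Example \ref{exm:lcf}. Then there is a shape $\Omega^*\in\O$ with
\[
F_{\Omega^*}(t)\le F_\Omega(t)\quad\text{and}\quad h_{\Omega^*}(t)\le h_\Omega(t)\qquad\text{for all }t>0,\ \Omega\in\O.
\]
It is thus optimally reliable in all three senses of \cite[Definition 2.4]{BG}: at any fixed time, in first stochastic order, and in instantaneous hazard.
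\end{cor}

\begin{proof}
Both expressions in \eqref{eq:weibull} increase with $\J(\Omega)$, so any minimizer of $\J$ will do.
\end{proof}

Both proofs work on every nonempty closed subset of $\Uad$. This covers the volume constraint $\int_{\Omega_b}|\det D\Phi|\,dx=V$ of \cite[Remark 5.6]{BG}.

\section{The Exact Condition on the Load Model}\label{sec:loads}

We now drop the continuity of the load model. Theorem \ref{thm:main} can then fail.

\begin{exm}[An Admissible Load Model without Optimal Shape]\label{exm:counter}
Let $K>\|\mathrm{id}\|_{C^{4,\alpha}}$. Small translations of the cavity $B$ then give pairwise distinct shapes $\Omega_1,\Omega_2,\ldots\in\O$. Take $f=0$, $T_e=T_0$ and $\eta=1$, so that $T=T_0$ and $u$ is linear in $g$. Let $\J(\Omega)=\int_\Omega|u|^2\,dx$.

Write $\J_1$ for the cost under the constant force $g=(1,0,0)$. It is positive on every shape, and it is bounded on $\O$ because $\Phi\mapsto\J_1(\Phi(\Omega_b))$ is continuous. Now let $g(\Omega)=(a(\Omega),0,0)$, where $a(\Omega_n)=1/n$ and $a=1$ on all other shapes. This load model is admissible. Its cost $\J=a^2\J_1$ is positive and has infimum zero.
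\end{exm}

The next lemma describes limits of states in general. Since the heat transfer coefficients may tend to zero, the limit operator need not be invertible. We handle this with the standard compactness argument from Fredholm theory.

\begin{lem}[Limits of States]\label{lem:limits}
Let the load model be admissible and let $\Phi_n\to\Phi$ in $\Uad$. Along a subsequence, $\eta_{\Phi_n}\to\eta_*$ in $C^{1,\beta}(\Gamma)$, $g_{\Phi_n}\to g_*$ in $C^{2,\beta}(\Gamma_N)$ and $w_{\Phi_n}\to w_*$ in $X$. Moreover, $w_*=w_\Phi$ if and only if
\begin{equation}\label{eq:cond}
g_*=g_\Phi\ \text{ on }\Gamma_N\qquad\text{and}\qquad(\eta_*-\eta_\Phi)(\theta_\Phi-T_e\circ\Phi)=0\ \text{ on }\Gamma.
\end{equation}
\end{lem}

\begin{proof}
We abbreviate the index $\Phi_n$ by $n$. The limits $\eta_*\ge0$ and $g_*$ exist along a subsequence by Lemma \ref{lem:U}(ii) and (H2). Define $L_*$ and $y_*$ by \eqref{eq:L} with $\eta_*,g_*$ in place of $\eta_\Phi,g_\Phi$. As in Proposition \ref{prop:state}, $L_n\to L_*$ and $y_n\to y_*$. We make three observations.

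(a) \emph{If $L_*(\theta,v)=0$, then $\theta$ is a constant $s$ with $s\eta_*=0$, and $s=0$ implies $v=0$.} Indeed, Green's formula for $T=\theta\circ\Phi^{-1}$ on the connected domain $\Omega=\Phi(\Omega_b)$ gives
\[
k\int_\Omega|\nabla T|^2\,dx+\int_{\RO}(\eta_*\circ\Phi^{-1})\,T^2\,dA=0.
\]
If $s=0$, then $L_\Phi(0,v)=L_*(0,v)=0$, so $v=0$.

(b) \emph{We have $\min_\Gamma(\theta_n-T_e\circ\Phi_n)\le0\le\max_\Gamma(\theta_n-T_e\circ\Phi_n)$.} This holds because on every shape $\eta>0$ and $\int_{\RO}\eta(T_e-T)\,dA=k\int_\Omega\Delta T\,dx=0$.

(c) \emph{If $z_n$ is bounded in $X$ and $L_nz_n$ converges, then $z_n$ has a convergent subsequence.} Indeed, the operator $L_\Phi-L_*:(\theta,v)\mapsto(0,(\eta_\Phi-\eta_*)\theta,0,0)$ is compact by (H1) and (H2), and
\[
z_n=L_\Phi^{-1}\big(L_nz_n+(L_*-L_n)z_n+(L_\Phi-L_*)z_n\big).
\]

Suppose that $\|w_n\|\to\infty$ along a subsequence. By (c), $w_n/\|w_n\|$ accumulates at a unit vector $(\theta,v)\in\ker L_*$. Dividing (b) by $\|w_n\|$ gives $\min_\Gamma\theta\le0\le\max_\Gamma\theta$. Then $(\theta,v)=0$ by (a), a contradiction. So $w_n$ is bounded, and by (c) a subsequence converges to some $w_*=(\theta_*,v_*)$ with $L_*w_*=y_*$. Together with $L_\Phi w_\Phi=y_\Phi$ this yields
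\[
L_*(w_\Phi-w_*)=\big(0,\ (\eta_*-\eta_\Phi)(\theta_\Phi-T_e\circ\Phi),\ 0,\ g_\Phi-g_*\big).
\]
Hence $w_*=w_\Phi$ implies \eqref{eq:cond}.

Conversely, assume \eqref{eq:cond}. By (a), $\theta_*-\theta_\Phi$ is a constant $s$ with $s\eta_*=0$, and it suffices to show $s=0$. Otherwise $\eta_*=0$, and \eqref{eq:cond} gives $\theta_\Phi=T_e\circ\Phi$ on $\Gamma$. Then $\theta_*-T_e\circ\Phi=s\ne0$ on all of $\Gamma$, which contradicts the limit of (b).
\end{proof}

\begin{thm}[Characterization of Solvability]\label{thm:sharp}
For an admissible load model the following are equivalent.
\begin{itemize}
\item[(i)] Whenever $\Phi_n\to\Phi$ in $\Uad$, we have $g_{\Phi_n}\to g_\Phi$ at every point of $\Gamma_N$, and $\eta_{\Phi_n}\to\eta_\Phi$ at every point of $\Gamma$ where $\theta_\Phi\ne T_e\circ\Phi$.
\item[(ii)] The map $\Uad\to X$, $\Phi\mapsto w_\Phi$, is continuous.
\item[(iii)] Every local cost functional attains its minimum on $\O$.
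\end{itemize}
\end{thm}

\begin{proof}
The equivalence of (i) and (ii) follows by applying Lemma \ref{lem:limits} to every subsequence of $(\Phi_n)$. The proof of Theorem \ref{thm:main} shows that (ii) implies (iii).

Suppose that (ii) fails. By Lemma \ref{lem:limits} there are $\Phi_n\to\Phi$ with $w_{\Phi_n}\to w_*\ne w_\Phi$. Put $\Omega=\Phi(\Omega_b)$. Let $W:\R^3\to\R^4$ be a continuous extension of $w_*\circ\Phi^{-1}$, and let $\delta$ be the signed distance to $\RO$, negative in $\Omega$. Choose
\[
\F_{vol}=\delta(x)+|(T,u)-W(x)|^2,\qquad\F_{sur}=0.
\]
Every $\Omega'\in\O$ satisfies $\J(\Omega')\ge\int_{\Omega'}\delta\,dx\ge\int_\Omega\delta\,dx$. By Lemma \ref{lem:cost}, $\J(\Phi_n(\Omega_b))\to j(\Phi,w_*)=\int_\Omega\delta\,dx$. A minimizer $\Omega'$ would therefore give equality in both inequalities. The second equality forces $\Omega'$ and $\Omega$ to agree up to a null set. They then have the same closure, and so $\Omega'=\Omega$, as each is the interior of its closure. The first equality now forces $w_\Phi=w_*$, which is false. Thus (iii) fails.
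\end{proof}

\section{Summary and Outlook}\label{sec:summary}

The existence of optimal thermomechanical shapes follows from solvability on each single shape, norm continuity of the transported operator and compactness of the set of deformations. The shapes, the regularity of the data and the cost functionals are those of \cite{BG}. The pairs $(\Phi,w_\Phi)$ form a compact subset of $\Uad\times X$ for every $\beta<\phi$, so graph compactness on the baseline design comes out as a by-product. The continuity of the loads can be relaxed in only one way: the heat transfer coefficient may jump at points where no heat crosses the surface.

It is asked in \cite[Section 8]{BG} how to treat surface forces generated by a surrounding flow. The present method suggests appending the flow equation to the triangular system \eqref{eq:L}. The main task would then be its solvability in suitable H\"older spaces on one domain at a time. We have not pursued this here.

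\appendix
\section{Appendix: Classical Solvability on a Single Domain}

Throughout, $\beta\in(0,1)$, and $\Omega\subset\R^3$ is one fixed bounded connected $C^{4,\alpha}$ domain. Its boundary is the disjoint union of nonempty compact sets $\RO_D$ and $\RO_N$. Constants may depend on $\Omega$ in any way.

\begin{thm}[Robin Problem, {\cite[Theorem 6.31]{GT}}]\label{thm:robin}
Let $k>0$ and let $\eta\in C^{1,\beta}(\RO)$ be strictly positive. For all $F\in C^{0,\beta}(\Oc)$ and $G\in C^{1,\beta}(\RO)$ there is exactly one $T\in C^{2,\beta}(\Oc)$ with $\Delta T=F$ in $\Omega$ and $k\,\nu\cdot\nabla T+\eta T=G$ on $\RO$.
\end{thm}

\begin{thm}[Disjoint Displacement-Traction Problem]\label{thm:lame}
Let $\lambda,\mu>0$. For all $F\in C^{1,\beta}(\Oc)$ and $G\in C^{2,\beta}(\RO_N)$ there is exactly one $u\in C^{3,\beta}(\Oc)$ with $\Div\sigma(u)=F$ in $\Omega$, $u=0$ on $\RO_D$ and $\sigma(u)\nu=G$ on $\RO_N$.
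\end{thm}

This too is known, compare \cite[Section 5]{GS} and \cite[Section 2.3]{Bittner}. To keep our argument independent of the uniform estimates in \cite{GS,BG}, we recall how it follows from three standard results.
\begin{itemize}
\item[(E1)] For $F\in L^2(\Omega)$ and $G\in L^2(\RO_N)$ there is a unique weak solution, and $\|u\|_{H^1}\le C(\|F\|_{L^2}+\|G\|_{L^2})$. This is Korn's inequality with the Lax--Milgram lemma \cite[Section 6.3]{Ciarlet}.
\item[(E2)] If $F\in H^2(\Omega)$ and $G\in H^{5/2}(\RO_N)$, then the weak solution lies in $H^4(\Omega)$ \cite[Theorems 4.16 and 4.18]{McLean}.
\item[(E3)] Let $0<\gamma<1$. A solution $u\in C^{2,\gamma}(\Oc)$ with $F\in C^{1,\gamma}(\Oc)$ and $G\in C^{2,\gamma}(\RO_N)$ lies in $C^{3,\gamma}(\Oc)$, and $\|u\|_{C^{3,\gamma}}\le C(\|F\|_{C^{1,\gamma}}+\|G\|_{C^{2,\gamma}}+\|u\|_{C^0})$ \cite[Theorem 9.3]{ADN}.
\end{itemize}
The theorems behind (E2) and (E3) are local, and they apply because $\RO_D$ and $\RO_N$ do not meet. Both boundary conditions satisfy the complementing condition of \cite{ADN}. Indeed, an exponentially decaying solution $e^{i\xi\cdot x'}U(x_3)$ of the homogeneous half space problem has zero strain, by integration by parts. It is therefore affine, and so it vanishes.

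\begin{proof}[Proof of Theorem \ref{thm:lame}]
Uniqueness follows from (E1). Extend $F$ and $G$ to $\R^3$ \cite[Lemmas 6.37 and 6.38]{GT} and mollify. This gives smooth $F_n$ and $G_n$ that converge uniformly to $F$ and $G$ and are bounded in $C^{1,\beta}$ and $C^{2,\beta}$, respectively. By (E1), the corresponding weak solutions $u_n$ converge in $H^1$ to the weak solution $u$.

By (E2), $u_n\in H^4\subset C^{2,1/2}$. By (E3) with $\gamma=1/2$, we get $u_n\in C^{3,1/2}\subset C^{2,\beta}$, so (E3) applies with $\gamma=\beta$. Ehrling's inequality $\|u_n\|_{C^0}\le\varepsilon\|u_n\|_{C^{3,\beta}}+C_\varepsilon\|u_n\|_{L^2}$ then shows that $u_n$ is bounded in $C^{3,\beta}$. By (H2), a subsequence converges to $u$ in $C^3$. Hence $u$ lies in $C^{3,\beta}(\Oc)$ and solves the problem classically.
\end{proof}

\end{document}
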